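# How Far Is Information Discriminant Analysis from Bayes-Optimal? Sharp Worst-Case Rates for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We compare the $m$ linear features extracted by information discriminant analysis (IDA) with the $m$ linear features of smallest Bayes error. The classes are Gaussian with known parameters and fixed priors, the data dimension is arbitrary, and no signal subspace is assumed. For two classes, we show that the worst-case excess error of IDA is of exact order $m^{-1/2}$ as $m$ grows. The lower bound extends to every criterion that, for equal means, adds up a score of the variance ratios which increases strictly away from one. The Kullback-Leibler, Bhattacharyya, and fixed-exponent Chernoff criteria therefore cannot improve the rate. For two classes and fixed $m$, an optimal error of $e^{-L}$ guarantees IDA an error of only $L^{-\gamma/2+o(1)}$, and we determine $\gamma$ exactly. For three or more classes and any fixed $m$, the worst-case error of IDA tends to $1-p_{\max}-p_{\min}$ as the optimal error tends to zero, where $p_{\max}$ and $p_{\min}$ are the extreme priors.

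**Index Terms**—Feature extraction, information discriminant analysis, Bayes error, Chernoff distance, heteroscedastic classes, lower bounds.

## 1 Introduction

Linear features for classification should ideally minimize the Bayes error. This quantity is difficult to optimize, so it is usually replaced by a class-separability measure built from means and covariances. A basic question about any such measure is how much accuracy the replacement can cost.

*Information discriminant analysis* (IDA), proposed by Nenadic [1], maximizes a difference of Gaussian entropies called the $\mu$-measure. This objective also appears in speech recognition [2] and in likelihood-based dimension reduction [3]. It is shown in [1] that IDA is Bayes-optimal when the differences between Gaussian classes are confined to a signal subspace whose dimension is the number of features. In that case the reduction loses nothing. For the general case, [1] gives experimental evidence and notes the difficulty of connecting $\mu$ to the Bayes error.

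Other results on optimal features mostly concern special cases. For two Gaussian classes with equal means, generalized eigenvectors of the covariances are optimal for the usual divergences [4], [5]. Direct minimization of the Bayes error has been studied for equal covariances [6] and for a single feature [7]. When both moments differ, one can combine Fisher's direction with generalized eigenvectors [8, ch. 10], [9], or use an eigenvector approximation such as the approximate Chernoff criterion (ACC) [10]. The closest general guarantees known to us come from the Bhattacharyya and Chernoff bounds [11], [8] and from constant-factor estimates of the total variation distance between Gaussians [12]. These leave a gap between the achieved and the optimal error that does not shrink with the number of features.

In this paper, we determine the worst-case performance of IDA on Gaussian classes with fixed priors. Let $\varepsilon_m^*$ be the smallest Bayes error attainable with $m$ linear features.

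1. For two classes, the error of IDA is at most $\varepsilon_m^*+K/\sqrt m$, where $K$ depends only on the priors (Theorem 1). This holds even when the reduction discards most of the discriminatory information.
2. No additive criterion, in the sense of Section 3.4, achieves a better rate. This class includes IDA (Theorem 2).
3. For two classes with priors $p,q$ and fixed $m$, the largest error of IDA subject to $\varepsilon_m^*\le e^{-L}$ is $L^{-\gamma/2+o(1)}$, where $\gamma=\min\{\lceil mp\rceil/p,\lceil mq\rceil/q\}$ (Theorem 3).
4. For three or more classes, no number of features makes the worst-case excess error small (Theorem 4).

Section 2 collects the tools. Section 3 treats the excess error, and Section 4 treats well-separated classes. Sections 5 and 6 contain a discussion and concluding remarks. Two Fourier calculations are deferred to the appendices.

## 2 Bayes Error and the μ-Measure

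Consider $c$ classes $\mathcal N(\mathbf m_i,\Sigma_i)$ in $\mathbb R^n$, with $\Sigma_i>0$, densities $f_i$, and priors $p_i>0$. If $\Sigma$ is the covariance of the mixture, the $\mu$-measure [1, (8)] is

$$\mu=\frac12\Big[\log|\Sigma|-\sum_{i=1}^c p_i\log|\Sigma_i|\Big].$$

We write $\mathcal G$ for the family of classes and $\varepsilon(\mathcal G)$ for its Bayes error. Its image under a full-rank matrix $T\in\mathbb R^{m\times n}$, $m\le n$, is $T\mathcal G$. An *IDA matrix* is a global maximizer of $\mu(T\mathcal G)$, and $\varepsilon_m^*=\min_T\varepsilon(T\mathcal G)$. Both extrema are attained, since the two functions depend continuously on the row space of $T$.

Unless stated otherwise, $c=2$, the priors are $p$ and $q$, and we call $\mathcal G$ a *pair*. In Sections 2 and 3 and in the appendices, $K$ and $\kappa$ denote positive constants that depend only on the priors and may change from line to line.

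### 2.1 Covariance and Mean Terms

Let $d=\mathbf m_2-\mathbf m_1$ and $\Sigma_W=p\Sigma_1+q\Sigma_2$. The *spectrum* $\tau_1\ge\dots\ge\tau_n$ of a pair consists of the logarithms of the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Define

$$\beta(\tau)=\tfrac12\log\big(pe^{-q\tau}+qe^{p\tau}\big),\qquad S=\sum_j\beta(\tau_j),\qquad M=\tfrac{pq}{2}\,d^{\mathrm T}\Sigma_W^{-1}d .$$

The function $\beta$ is strictly convex, with $\beta(0)=\beta'(0)=0$ and $\beta''(0)=pq/2$. Since $\Sigma=\Sigma_W+pq\,dd^{\mathrm T}$, the $\mu$-measure and the Chernoff distance $B=-\log\int f_1^qf_2^p$ are

$$\mu=S+\tfrac12\log(1+2M),\qquad B=S+M\ \ge\ \mu. \tag{1}$$

Let $\eta$ be the posterior probability of the first class, $F(\eta)=\eta^q(1-\eta)^p$, and $r=\min\{p,q\}$. We have $\min\{\eta,1-\eta\}\le F(\eta)\le\min\{\eta,1-\eta\}^r$. Taking expectations and using Jensen's inequality gives the classical bounds

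$$\varepsilon\ \le\ \mathbb E F(\eta)=p^qq^pe^{-B}\ \le\ \varepsilon^{\,r}. \tag{2}$$

**Proposition 1.** *Let $T\in\mathbb R^{m\times n}$ have full rank.*

*(a) If $\varphi$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, then $\sum_j\varphi(\tau_j(T\mathcal G))$ is at most the sum of the $m$ largest numbers $\varphi(\tau_j(\mathcal G))$. If the monotonicity is strict and equality holds, the spectrum of $T\mathcal G$ consists of $m$ members of the spectrum of $\mathcal G$ with the largest values of $\varphi$.*

*(b) With $v$ ranging over the row space of $T$,*

$$M(\mathcal G)-M(T\mathcal G)=\tfrac{pq}{2}\min_v\,(\Sigma_W^{-1}d-v)^{\mathrm T}\Sigma_W(\Sigma_W^{-1}d-v).$$

*In particular, neither $S$ nor $M$ increases under projection.*

**Proof.** The interlacing theorem [13, ch. III] gives $\tau_j(\mathcal G)\ge\tau_j(T\mathcal G)\ge\tau_{j+n-m}(\mathcal G)$. Match each nonnegative $\tau_j(T\mathcal G)$ with its upper bound and each negative one with its lower bound. The matched indices are distinct, which proves (a).

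For (b), observe that $2M(T\mathcal G)/(pq)$ is the squared length of the projection of $\Sigma_W^{-1}d$ onto the row space, in the inner product defined by $\Sigma_W$. □

### 2.2 An Integral for the Bayes Error

Put $s=q+iu$, $u\in\mathbb R$. The Fourier transform of $w\mapsto\min\{e^{pw},e^{-qw}\}$ is $1/(s(1-s))$. Inverting it at $w=\log(pf_1/(qf_2))$ and integrating against $(pf_1)^q(qf_2)^p$ yields

$$\varepsilon=\frac1{2\pi}\int_{\mathbb R}\frac{G(u)}{s(1-s)}\,du,\qquad G(u)=p^sq^{1-s}H(u),\qquad H(u)=\int f_1^sf_2^{1-s}. \tag{3}$$

With $\Sigma_s=(1-s)\Sigma_1+s\Sigma_2$, Gaussian integration gives

$$H(u)=\frac{|\Sigma_1|^{(1-s)/2}|\Sigma_2|^{s/2}}{|\Sigma_s|^{1/2}}\exp\Big(-\tfrac12s(1-s)\,d^{\mathrm T}\Sigma_s^{-1}d\Big). \tag{4}$$

In *canonical coordinates*, $\Sigma_W=I$ and $\Sigma_2-\Sigma_1=\operatorname{diag}(a_j)$, where $a_j=a(\tau_j)$ and $a(\tau)=(e^\tau-1)/(p+qe^\tau)$. Then

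$$\Sigma_1=\operatorname{diag}(1-qa_j),\qquad \Sigma_2=\operatorname{diag}(1+pa_j),\qquad \Sigma_s=\operatorname{diag}(1+ia_ju),$$

and $|\Sigma_s|^{1/2}$ is the product of the principal square roots. The function $a$ increases from $-1/p$ to $1/q$, with $a(0)=0$ and $a'(0)=1$. Consequently,

$$\kappa\min\{\beta(\tau),1\}\le a(\tau)^2\le K\beta(\tau). \tag{5}$$

We write $\oplus$ for the concatenation of features that are independent given the class. Under $\oplus$, the function $H$ is multiplicative and $S,M,B$ are additive. Let $\mathcal H_\theta$ be the univariate homoscedastic pair with $M=\theta\ge0$. For this pair, $H(u)=\exp(-s(1-s)\theta/(pq))$.

## 3 The Excess Error for Two Classes

The upper bound rests on a single reference pair that is almost as informative as every choice of $m$ features. We construct it by shrinking the spectrum and replacing the removed part with a difference of means. We then show that IDA almost attains the error of this reference.

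### 3.1 Projections That Nearly Preserve the Chernoff Distance

**Proposition 2.** *If $\mathcal G'$ is a projection of $\mathcal G$, then*

$$\varepsilon(\mathcal G')-\varepsilon(\mathcal G)\le Ke^{-B(\mathcal G')}\sqrt{B(\mathcal G)-B(\mathcal G')}.$$

**Proof.** Let $B'=B(\mathcal G')$ and $\Delta=B(\mathcal G)-B'$. The posterior $\eta'$ given the projected data is a conditional expectation of $\eta$. Since $F''(\eta)=-pq\,\eta^{q-2}(1-\eta)^{p-2}\le-pq$, we get

$$\tfrac{pq}{2}\,\mathbb E(\eta-\eta')^2\le\mathbb EF(\eta')-\mathbb EF(\eta)\le e^{-B'}\min\{1,\Delta\}.$$

The excess error is the expectation of $|2\eta-1|$ over the event that the two Bayes classifiers disagree. On this event, $1/2$ lies between $\eta$ and $\eta'$. Hence $|2\eta-1|\le2|\eta-\eta'|$, and either $|\eta-\eta'|>1/4$ or $\eta'\in[1/4,3/4]$.

The second alternative has probability at most $4\varepsilon(\mathcal G')\le4e^{-B'}$. By the Cauchy-Schwarz inequality, the excess error is at most

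$$8\,\mathbb E(\eta-\eta')^2+2\big[4e^{-B'}\,\mathbb E(\eta-\eta')^2\big]^{1/2}\le Ke^{-B'}\sqrt\Delta. \qquad\square$$

### 3.2 Trading Covariance Differences for a Mean Difference

Let $S_m$ be the sum of the $m$ largest numbers $\beta(\tau_j(\mathcal G))$, and let $b$ be the smallest of these $m$ numbers. In this subsection we assume $0<b\le1$.

Define $\delta_\pm>0$ by $\beta(\delta_+)=\beta(-\delta_-)=b$, and put $\delta=\max\{\delta_+,\delta_-\}$. Then $\delta\le K\sqrt b$.

Choose coordinates with $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(e^{\tau_j})$. Let $y_j$ be the point of $[-\delta_-,\delta_+]$ nearest to $\tau_j$. For $0\le t\le1$, obtain $\mathcal G_t$ from $\mathcal G$ by replacing $\Sigma_2$ with

$$\Sigma_2(t)=\operatorname{diag}\big(e^{\tau_j-(1-t)y_j}\big).$$

Thus $\mathcal G_1=\mathcal G$, and $\mathcal G_0$ has a soft-thresholded spectrum. This decomposition is modeled on the one used in the variational formula for Ky Fan norms [13, ch. IV]. It satisfies

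$$e^{-\delta_-}\Sigma_2(0)\le\Sigma_2(t)\le e^{\delta_+}\Sigma_2(0),\qquad -\delta\,\Sigma_2(t)\le\dot\Sigma_2(t)\le\delta\,\Sigma_2(t), \tag{6}$$

and these inequalities are preserved by projection. For a full-rank $U\in\mathbb R^{m\times n}$, define

$$\theta=S_m-S(\mathcal G_0),\qquad \theta_U(t)=\theta+S(U\mathcal G_0)-S(U\mathcal G_t). \tag{7}$$

Our reference pair is $\mathcal G_0\oplus\mathcal H_\theta$. The next result shows that $\theta$ compensates for the shrinkage in all feature spaces at once.

**Proposition 3.** *For every $U$ and $t$,*

$$\theta_U(t)\ge\sum_{j=1}^m\max\{0,\ b-\beta(\tau_j(U\mathcal G_t))\}.$$

**Proof.** Let

$$\psi(x)=\max_{-\delta_-\le y\le\delta_+}\beta(x+y)-\beta(x).$$

By convexity, the maximum occurs at an endpoint. Also by convexity, $\beta(x+\delta_+)-\beta(x)$ increases with $x$ and $\beta(x-\delta_-)-\beta(x)$ decreases with $x$. Both equal $b$ at zero. Thus $\psi$ equals the first expression for $x\ge0$ and the second for $x\le0$. It satisfies the hypothesis of Proposition 1(a), and $\psi\ge\psi(0)=b$.

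For each of the $m$ indices contributing to $S_m$, the point $y_j$ is an endpoint of the interval, and $\psi(\tau_j-y_j)=\beta(\tau_j)-\beta(\tau_j-y_j)$. For every other index, $\tau_j-y_j=0$. The $m$ largest values of $\psi$ on the spectrum of $\mathcal G_0$ therefore add up to $\theta$.

Put $x_j=\tau_j(U\mathcal G_0)$ and $z_j=\tau_j(U\mathcal G_t)$. Proposition 1(a) gives $\theta\ge\sum_j\psi(x_j)$, so

$$\theta_U(t)\ge\sum_j\big[\psi(x_j)+\beta(x_j)-\beta(z_j)\big].$$

By (6) and the minimax principle, $z_j-x_j\in[-\delta_-,\delta_+]$. Hence each bracket is nonnegative. Each is also at least $b-\beta(z_j)$. □

**Proposition 4 (Exchange).** *If $m\ge16$, then for every $U$,*

$$\big|\varepsilon(U\mathcal G\oplus\mathcal H_{\theta_U(1)})-\varepsilon(U\mathcal G_0\oplus\mathcal H_\theta)\big|\le K/\sqrt m.$$

The proof is given in Appendix I.

### 3.3 Near-Optimality of IDA

Let the rows of $T_0$ be Fisher's vector $\Sigma_W^{-1}d$ and the $m-1$ eigenvectors of $\Sigma_1^{-1}\Sigma_2$ with the largest $\beta(\tau_j)$. If these vectors are dependent, extend their span arbitrarily to dimension $m$. Constructions of this type appear in [8, ch. 10] and [9].

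**Theorem 1 (Upper Bound).** *There is a constant $K$, depending only on the priors, with the following property. For any two Gaussian classes in $\mathbb R^n$, any $m\le n$, and any full-rank $T\in\mathbb R^{m\times n}$ with $\mu(T\mathcal G)\ge\mu(T_0\mathcal G)$,*

$$\varepsilon(T\mathcal G)\le\varepsilon_m^*+\frac{K}{\sqrt m}.$$

*In particular, this holds for every IDA matrix.*

**Proof.** We may assume $m\ge16$. By Proposition 1, $S(T_0\mathcal G)\ge S_m-b$ and $M(T_0\mathcal G)=M(\mathcal G)$, while $S(T\mathcal G)\le S_m$ and $M(T\mathcal G)\le M(\mathcal G)$. The hypothesis and (1) then imply

$$S(T\mathcal G)\ge S_m-b,\qquad 1+2M(\mathcal G)\le e^{2b}\big(1+2M(T\mathcal G)\big). \tag{8}$$

Write $B_T=B(T\mathcal G)$. Since $S_m\ge mb$,

$$B_T\ge(m-1)b. \tag{9}$$

If $b>1$, then (2) gives $\varepsilon(T\mathcal G)\le e^{-(m-1)}$. If $b=0$, then (8) gives $B_T=B(\mathcal G)$, and $\varepsilon(T\mathcal G)=\varepsilon(\mathcal G)$ by Proposition 2. The theorem holds in both cases, so assume $0<b\le1$.

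*Step 1: No features do much better than the reference.* Additional observations cannot increase the Bayes error. For every $U$, Proposition 4 therefore gives

$$\varepsilon(U\mathcal G)\ge\varepsilon(U\mathcal G\oplus\mathcal H_{\theta_U(1)})\ge\varepsilon(U\mathcal G_0\oplus\mathcal H_\theta)-\frac K{\sqrt m}\ge\varepsilon(\mathcal G_0\oplus\mathcal H_\theta)-\frac K{\sqrt m}. \tag{10}$$

*Step 2: $T$ retains almost all of the Chernoff distance of the reference.* By (7) and (8),

$$\theta_T(1)+\big[S(\mathcal G_0)-S(T\mathcal G_0)\big]=S_m-S(T\mathcal G)\le b.$$

Both terms on the left are nonnegative, so each is at most $b$.

For the mean term, take coordinates in which $\mathcal G$ has $\Sigma_W=I$. By (6), the within-class matrix $\Xi$ of $\mathcal G_0$ satisfies $e^{-\delta}I\le\Xi\le e^\delta I$. In particular, $\|\Xi^{-1}d-d\|\le K\delta\|d\|$. Proposition 1(b), the triangle inequality, and (8) give

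$$M(\mathcal G_0)-M(T\mathcal G_0)\le K\big[\delta^2M(\mathcal G)+M(\mathcal G)-M(T\mathcal G)\big]\le Kb(1+B_T).$$

It follows that

$$B(\mathcal G_0\oplus\mathcal H_\theta)-B(T\mathcal G_0\oplus\mathcal H_\theta)\le Kb(1+B_T).$$

Moreover,

$$B(T\mathcal G_0\oplus\mathcal H_\theta)=S(T\mathcal G)+\theta_T(1)+M(T\mathcal G_0)\ge e^{-\delta}B_T\ge\kappa B_T.$$

*Step 3: $T$ almost attains the error of the reference.* Apply Proposition 2, then Proposition 4, and then Proposition 2 again:

$$\begin{aligned}
\varepsilon(T\mathcal G)&\le\varepsilon(T\mathcal G\oplus\mathcal H_{\theta_T(1)})+Ke^{-B_T}\sqrt b,\\
\varepsilon(T\mathcal G\oplus\mathcal H_{\theta_T(1)})&\le\varepsilon(T\mathcal G_0\oplus\mathcal H_\theta)+K/\sqrt m,\\
\varepsilon(T\mathcal G_0\oplus\mathcal H_\theta)&\le\varepsilon(\mathcal G_0\oplus\mathcal H_\theta)+Ke^{-\kappa B_T}\sqrt{b(1+B_T)}.
\end{aligned}$$

By (9), $b\le2B_T/m$. The exponentials absorb the powers of $B_T$, so each remainder is at most $K/\sqrt m$. Combining these inequalities with (10), for a Bayes-optimal $U$, completes the proof. □

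The theorem does not require global optimization. Any ascent method for $\mu$ that starts at $T_0$ satisfies the bound at every iteration.

### 3.4 A Lower Bound for All Additive Criteria

Call a criterion *additive* if, on pairs with equal means, it has the form $\sum_j\varphi(\tau_j)$, with $\varphi$ strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. The score $\varphi$ may depend on $m$ and on the priors, and it need not be continuous.

The $\mu$-measure is additive, with $\varphi=\beta$. So are both Kullback-Leibler divergences, their sum, the Bhattacharyya distance, and the Chernoff distance with any fixed exponent in $(0,1)$. For equal means, ACC also selects the eigenvectors with the largest $\beta(\tau_j)$, so the result below applies to it as well.

An additive criterion ranks two weak features in the same way whatever other features are present. The Bayes error does not, as the following proposition shows. Let $\mathcal C_\tau$ be the univariate pair $\mathcal N(0,1),\mathcal N(0,e^\tau)$, and let $\mathcal C_\tau^k$ denote $k$ independent copies.

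**Proposition 5.** *Let $x_k>0>y_k$ solve $\beta(x_k)=\beta(y_k)=1/k$. There is $A>0$, depending only on the priors, such that*

$$\lim_{k\to\infty}\sqrt k\,\big[\varepsilon(\mathcal C_A\oplus\mathcal C_{y_k}^k)-\varepsilon(\mathcal C_A\oplus\mathcal C_{x_k}^k)\big]>0,\qquad \lim_{k\to\infty}\varepsilon(\mathcal C_{y_k}^{k+1})>\varepsilon(\mathcal C_A).$$

The proof is given in Appendix II.

**Theorem 2 (Lower Bound).** *There are $\kappa>0$ and $m_0$, depending only on the priors, with the following property. For every $m\ge m_0$ and every additive criterion, there are two Gaussian classes in $\mathbb R^{2m}$ with equal means for which every global maximizer $T$ of the criterion satisfies*

$$\varepsilon(T\mathcal G)\ge\varepsilon_m^*+\frac{\kappa}{\sqrt m}.$$

**Proof.** Put $k=m-1$. Exchanging the class labels exchanges the priors and reverses the sign of the spectrum. We may therefore assume $\varphi(y_k)\ge\varphi(x_k)$, provided that the constants are chosen to work for both orders of the priors. For large $m$ we have $A>x_k$, and so $\varphi(A)>\varphi(x_k)$.

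Choose $y<y_k$ arbitrarily close to $y_k$, with $\varphi(y)\ne\varphi(A)$. Then $\varphi(y)>\varphi(x_k)$. Let

$$\mathcal G=\mathcal C_A\oplus\mathcal C_{x_k}^{k}\oplus\mathcal C_y^{k+1}.$$

By Proposition 1(a), every maximizer yields $\mathcal C_A\oplus\mathcal C_y^k$ or $\mathcal C_y^{k+1}$, up to an invertible transformation. On the other hand,

$$\varepsilon_m^*\le\varepsilon(\mathcal C_A\oplus\mathcal C_{x_k}^k)\le\varepsilon(\mathcal C_A).$$

By Proposition 5 and continuity of the error in $y$, the excess error is at least $\kappa/\sqrt m$ in the first case and at least a positive constant in the second. □

Theorems 1 and 2 show that the worst-case excess error of IDA is $\Theta(m^{-1/2})$. Another additive criterion can improve it by at most a constant factor.

## 4 Well-Separated Classes

An additive guarantee says little when $\varepsilon_m^*$ is very small. We now fix $m$ and let $\varepsilon_m^*\to0$. In this section, constants may also depend on $m$.

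### 4.1 Examples with a Unique IDA Subspace

**Proposition 6.** *Consider any number of classes in $\mathbb R^{m+1}$, with $\Sigma$ and all $\Sigma_i$ diagonal. Let $\mu_j$ be the $\mu$-measure of coordinate $j=0,\dots,m$. If $\mu_0<\mu_j$ for all $j\ge1$, then the unique $m$-dimensional IDA subspace is spanned by coordinates $1,\dots,m$.*

**Proof.** Let $T$ have orthonormal rows, and let $w$ be a unit normal to its row space. For every $\Xi>0$, we have $|T\Xi T^{\mathrm T}|=|\Xi|\,w^{\mathrm T}\Xi^{-1}w$. Hence

$$\mu(T\mathcal G)=\sum_j\mu_j-\frac12\log\frac{\prod_i(w^{\mathrm T}\Sigma_i^{-1}w)^{p_i}}{w^{\mathrm T}\Sigma^{-1}w}.$$

By Hölder's inequality, the numerator is at least

$$\sum_jw_j^2e^{2\mu_j}/\Sigma_{jj}\ge e^{2\mu_0}\,w^{\mathrm T}\Sigma^{-1}w.$$

Equality holds throughout exactly when $w$ lies along coordinate $0$. □

For example, take equal priors, $m=1$, and the classes $\mathcal N((0,0),I)$ and $\mathcal N((8,0),\operatorname{diag}(1,34^2))$. The two coordinates have $e^{2\mu}=17$ and $e^{2\mu}=1157/68>17$, so IDA selects the second. Its Bayes error is about $3.5$ percent. Linear discriminant analysis selects the first, whose Bayes error is about $0.003$ percent.

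### 4.2 Two Classes

Let $E_m(L)$ be the supremum of $\varepsilon(T\mathcal G)$ over all Gaussian families with the given priors and $\varepsilon_m^*\le e^{-L}$, in any dimension, and over all their IDA matrices.

**Theorem 3.** *Let $c=2$ and $\gamma=\min\{\lceil mp\rceil/p,\ \lceil mq\rceil/q\}$. For all sufficiently large $L$,*

$$\kappa L^{-\gamma/2}\le E_m(L)\le KL^{-\gamma/2}(\log L)^\gamma .$$

*If $mp$ is an integer, then $\gamma=m$ and the logarithmic factor can be omitted. The lower bound is attained in dimension $m+1$, with a unique IDA subspace.*

**Proof.** *Lower bound.* By symmetry, suppose that $\gamma=k/p$ with $k=\lceil mp\rceil$. Put $l=m-k$, so that $l/q\le m\le\gamma$. Choose $x>0>y$ with $\beta(x)=\beta(y)=\frac12\log(2+4L)$, and let

$$\mathcal G=\mathcal H_L\oplus\mathcal C_x^k\oplus\mathcal C_y^l.$$

The coordinate $\mathcal H_L$ alone has error at most $e^{-L}$, by (2). Its $\mu$-measure is only $\frac12\log(1+2L)$, so IDA discards it by Proposition 6.

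In the remaining coordinates, consider the box centered at the origin whose half-widths are the smaller of the two standard deviations in each coordinate. On this box, each density is at least $e^{-m/2}$ times its peak value. Integrating $\min\{pf_1,qf_2\}$ over the box gives

$$\varepsilon(T\mathcal G)\ge\kappa\min\{e^{-kx/2},e^{ly/2}\}.$$

By the definition of $\beta$, both $qe^{px}$ and $pe^{-qy}$ are at most $2+4L$. The error is therefore at least $\kappa\min\{L^{-k/(2p)},L^{-l/(2q)}\}=\kappa L^{-\gamma/2}$.

*Upper bound.* Let $T$ be an IDA matrix, and let $U$ attain $\varepsilon_m^*\le e^{-L}$. By (2), for large $L$,

$$2rL/3\le B(U\mathcal G)\le\mu(U\mathcal G)+M(\mathcal G)\le\mu(T\mathcal G)+M(\mathcal G).$$

If $\mu(T\mathcal G)\ge rL/3$, then $\varepsilon(T\mathcal G)\le e^{-rL/3}$, which suffices. Otherwise $M(\mathcal G)\ge rL/3$. With $M_T=M(T\mathcal G)$, we then have

$$R:=\frac{1+2M(\mathcal G)}{1+2M_T}\ge\frac{\kappa L}{1+2M_T}.$$

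Let $\tau_1,\dots,\tau_m$ now denote the spectrum of $T\mathcal G$. Replace its $j$th canonical feature by Fisher's vector for $\mathcal G$, completing the rank if necessary. By Proposition 1, this reduces $S$ by at most $\beta(\tau_j)$ and raises $M$ to $M(\mathcal G)$. Since $T$ maximizes $\mu$,

$$\beta(\tau_j)\ge\tfrac12\log R\qquad(j=1,\dots,m). \tag{11}$$

Hence $\varepsilon(T\mathcal G)\le e^{-M_T}R^{-m/2}\le KL^{-m/2}$. This settles the case in which $mp$ is an integer.

In general, we may assume $M_T\le\gamma\log L$, since otherwise $\varepsilon(T\mathcal G)\le L^{-\gamma}$. Then $R\ge\kappa L/\log L>1$. Because $2\beta(\tau)\le\max\{p\tau,-q\tau\}$, (11) implies that each $\tau_j$ is at least $(\log R)/p$ or at most $-(\log R)/q$. There are at least $\lceil mp\rceil$ indices of the first kind or at least $\lceil mq\rceil$ of the second.

By symmetry, consider $k=\lceil mp\rceil$ features of the first kind, and put $h=\sqrt{\gamma\log L}$. Decide for class 1 exactly when each of these features is within $h$ class-1 standard deviations of its class-1 mean. The error under class 1 is at most $2ke^{-h^2/2}=2kL^{-\gamma/2}$. The error under class 2 is at most

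$$\big(hR^{-1/(2p)}\big)^k\le h^mR^{-\gamma/2}\le KL^{-\gamma/2}(\log L)^{(m+\gamma)/2}.$$

Since $m\le\gamma$, the theorem follows. □

For equal priors, the rate is $L^{-\lceil m/2\rceil+o(1)}$. The exponent thus improves only with every second feature.

### 4.3 Three or More Classes

A single outlying class is known to dominate linear discriminant analysis when $m<c-1$ [14]. For IDA, such a class can absorb any number of features.

**Theorem 4.** *For $c\ge3$ Gaussian classes with priors $p_1\ge\dots\ge p_c$, and for every fixed $m\ge1$,*

$$\lim_{L\to\infty}E_m(L)=1-p_1-p_c.$$

**Proof.** For the lower bound, use $m+1$ independent coordinates. In coordinate $0$, give the classes unit variances and means far enough apart that the error is at most $e^{-L}$. In every other coordinate, let classes $1,\dots,c-1$ be $\mathcal N(0,1)$ and let class $c$ be $\mathcal N(0,\sigma^2)$.

As $\sigma\to0$, we have $\mu_j\to\infty$ for $j\ge1$. For small $\sigma$, Proposition 6 shows that IDA discards coordinate $0$. The first $c-1$ classes then coincide, and the probability of correct classification is at most $p_1+p_c$.

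For the upper bound, take a sequence of families with $\varepsilon_m^*\to0$. If $\mathbf m$ is the mixture mean, direct calculation gives

$$\mu=\sum_ip_i\,\mathrm{KL}\big(\mathcal N(\mathbf m_i,\Sigma_i)\,\|\,\mathcal N(\mathbf m,\Sigma)\big).$$

In dimension $m$, normalize so that $\mathbf m=0$ and $\Sigma=I$. A bound on $\mu$ then confines the means and the positive definite covariances to a compact set, on which the Bayes error is bounded away from zero. Therefore $\mu\to\infty$ for the Bayes-optimal features, and hence also for the IDA features.

Now normalize the IDA features so that class 1 is $\mathcal N(0,I)$. The remaining parameters leave every compact set. Thus every subsequence has a further subsequence along which some fixed class $i$, projected on suitable unit vectors, has a variance tending to $0$, a variance tending to $\infty$, or a bounded variance and a diverging mean.

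In each case, classes $1$ and $i$ can be distinguished with both error probabilities tending to zero. The resulting classifier is correct with probability at least $p_1+p_c-o(1)$. □

## 5 Discussion

### 5.1 What Can Be Improved

The slow decay in Theorem 3 comes from the logarithm applied to the mean term in (1). If $T$ maximizes the Chernoff distance $B$ instead, then (2) gives $\varepsilon(T\mathcal G)\le(\varepsilon_m^*)^r$. Comparison with $T_0$ shows that such a $T$ also satisfies (8), which is the only property of $T$ used in the proof of Theorem 1.

For two classes, removing the logarithm therefore keeps the $m^{-1/2}$ guarantee and makes the error decay exponentially in $L$. By Theorem 2, no further change of additive score improves the order $m^{-1/2}$.

### 5.2 Limitations

All results concern Gaussian classes with known parameters, so they do not account for estimation error. We have not evaluated the constants in Theorems 1 and 2, and Theorem 1 need not be informative for small $m$. Theorem 2 does not cover nonadditive criteria, such as the exact mutual information or the Chernoff distance optimized over its exponent. In Theorem 3, a power of $\log L$ separates the bounds when $mp$ is not an integer.

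## 6 Conclusion

We have measured the cost of maximizing the $\mu$-measure in place of minimizing the Bayes error, without the signal subspace assumption of [1]. For two Gaussian classes with fixed priors, the worst-case cost is of order $m^{-1/2}$, uniformly in the data dimension, and this order is optimal among additive criteria. For fixed $m$, the error of IDA can decay as slowly as a negative power of $\log(1/\varepsilon_m^*)$, and we have identified that power. With three or more classes, the worst-case cost stays bounded away from zero for every $m$.

## Appendix I: Proof of Proposition 4

By Proposition 3, $\theta_U(t)\ge0$. The pairs $U\mathcal G_t\oplus\mathcal H_{\theta_U(t)}$, $0\le t\le1$, therefore form a path between the two pairs in the statement. Let $G_t(u)$ be the corresponding function in (3). It is smooth in $t$. By (3) and Fubini's theorem, it suffices to prove that, for every $t$,

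$$\int_{\mathbb R}\Big|\frac{\partial_tG_t(u)}{s(1-s)}\Big|\,du\le\frac K{\sqrt m}. \tag{12}$$

Fix $t$ and use canonical coordinates for $U\mathcal G_t$, holding these coordinates fixed when differentiating. Below, $S$, $a_j$, $d$, and the covariance matrices refer to this $m$-dimensional pair. Put $e_j=(\dot\Sigma_2)_{jj}/(1+pa_j)$. By (6), $|e_j|\le\delta$ and $\|\dot\Sigma_2\|\le\delta/q$. Define

$$N=\sum_j\frac{a_j^2u^2}{1+a_j^2u^2},\qquad D=(1+u^2)\sum_j\frac{d_j^2}{1+a_j^2u^2},\qquad P=\prod_j(1+a_j^2u^2)^{-1/8}.$$

*The derivative.* The logarithm of the determinant factor in (4) has derivative

$$\frac s2\sum_j(\dot\Sigma_2)_{jj}\Big[\frac1{1+pa_j}-\frac1{1+ia_ju}\Big]=-\frac{s(1-s)}2\sum_j\frac{e_ja_j}{1+ia_ju}. \tag{13}$$

At $u=0$ this factor is $e^{-S}$, so $\dot S=\frac{pq}2\sum_je_ja_j$. By (7), $\dot\theta_U=-\dot S$. Adding the contributions of $\mathcal H_{\theta_U(t)}$ and of the exponential in (4), we obtain

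$$\frac{\partial_tG_t}{s(1-s)\,G_t}=\frac12\sum_je_ja_j\,\frac{ia_ju}{1+ia_ju}+\frac s2\,d^{\mathrm T}\Sigma_s^{-1}\dot\Sigma_2\Sigma_s^{-1}d.$$

By (5), $\sum_ja_j^2\le KS$. The Cauchy-Schwarz inequality and $|s|\le1+u^2$ now give

$$\Big|\frac{\partial_tG_t}{s(1-s)}\Big|\le K\delta\,\big(\sqrt{SN}+D\big)\,|G_t|. \tag{14}$$

*The modulus.* We have $s(1-s)=pq+u^2+iu(p-q)$. For $-1/p<a<1/q$, the number $1+a(p-q)$ lies between $q/p$ and $p/q$. Thus

$$\operatorname{Re}\frac{s(1-s)}{1+iau}=\frac{pq+u^2(1+a(p-q))}{1+a^2u^2}\ge\frac{pq\,(1+u^2)}{1+a^2u^2}.$$

By (4),

$$|G_t|\le e^{-S}P^2e^{-pqD/2}e^{-\theta_U(t)u^2}.$$

Also $P\le e^{-N/8}$, because $\log(1+x)\ge x/(1+x)$. The function $(\sqrt{SN}+D)e^{-S-N/8-pqD/2}$ is bounded for $S,N,D\ge0$. Hence (14) implies

$$\Big|\frac{\partial_tG_t}{s(1-s)}\Big|\le K\delta\,P\,e^{-\theta_U(t)u^2}. \tag{15}$$

*The integral.* By Proposition 3, either $\theta_U(t)\ge mb/4$, or at least $m/2$ indices satisfy $\beta(\tau_j(U\mathcal G_t))\ge b/2$. In the first case, $Pe^{-\theta_U(t)u^2}\le e^{-mbu^2/4}$. In the second, (5) and Bernoulli's inequality give, for $m\ge16$,

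$$P\le(1+\kappa bu^2)^{-m/16}\le\frac1{1+\kappa mbu^2/16}.$$

In either case, the integral of (15) is at most $K\delta/\sqrt{mb}$. Since $\delta\le K\sqrt b$, this proves (12). ■

## Appendix II: Proof of Proposition 5

Let $H_\tau$ be the function (4) for $\mathcal C_\tau$. We have $\beta'(\tau)=pq\,a(\tau)/2$. Integrating (13) in one dimension therefore gives, for $\tau\in\{x_k,y_k\}$,

$$H_\tau(u)^k=\exp\Big(-\frac{s(1-s)}{pq}J_\tau(u)\Big),\qquad J_\tau(u)=k\int_0^\tau\frac{\beta'(z)}{1+ia(z)u}\,dz.$$

Since $k\beta(\tau)=1$, the number $J_\tau$ is an average of $1/(1+ia(z)u)$ over $z$ between $0$ and $\tau$. Near zero, $\beta'(z)\sim pqz/2$ and $a(z)\sim z$. Thus $\sqrt k\,x_k$ and $-\sqrt k\,y_k$ tend to $2/\sqrt{pq}$. With $\alpha=4/(3\sqrt{pq})$, it follows that, for fixed $u$,

$$\sqrt k\,(J_{x_k}-1)\to-i\alpha u,\qquad \sqrt k\,(J_{y_k}-1)\to i\alpha u.$$

Consequently,

$$\sqrt k\ \frac{H_{y_k}^k-H_{x_k}^k}{s(1-s)}\longrightarrow\frac{2\alpha}{pq}\,(-iu)\,e^{-s(1-s)/(pq)}. \tag{16}$$

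To dominate the left side, use $|e^z-e^w|\le|z-w|\max\{|e^z|,|e^w|\}$ and $|J_{x_k}-J_{y_k}|\le K|u|/\sqrt k$. By (4) and (5), for $k\ge8$,

$$|H_\tau|^k\le(1+\kappa u^2/k)^{-k/4}\le(1+\kappa u^2/8)^{-2}.$$

The left side of (16) is thus bounded in modulus by the integrable function $K|u|(1+\kappa u^2/8)^{-2}$.

Let $G_\infty$ be the function $G$ for $\mathcal C_A\oplus\mathcal H_1$. By (3) and dominated convergence, the first limit in the proposition equals

$$\frac{2\alpha}{pq}\cdot\frac1{2\pi}\int(-iu)\,G_\infty(u)\,du=\frac{2\alpha}{pq}\,G_\infty(0)\,g'(0),$$

where $G_\infty(0)>0$ and $g$ is the density with characteristic function

$$\frac{G_\infty(u)}{G_\infty(0)}=e^{iuA/2}\,\big(1+ia(A)u\big)^{-1/2}\,(p/q)^{iu}\exp\Big(-\frac{u^2+iu(p-q)}{pq}\Big).$$

This is the characteristic function of $A/2-W+Y$, with $W$ and $Y$ independent. Here $W$ has density $f_W(w)\propto w^{-1/2}e^{-w/a(A)}$ on $w>0$. The variable $Y$ has a Gaussian density $f_Y$ that does not depend on $A$. Hence

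$$\frac{g'(0)}{f_W(A/2)}=\int_{-A/2}^\infty\Big(1+\frac{2v}A\Big)^{-1/2}e^{-v/a(A)}f_Y'(v)\,dv.$$

Let $A\to\infty$, so that $a(A)\to1/q$. The part of the integral over $v<-A/4$ tends to zero, by the Gaussian decay of $f_Y'$ and the integrability of the singularity. On the remaining part, dominated convergence gives the limit

$$\int e^{-qv}f_Y'(v)\,dv=q\,\mathbb Ee^{-qY}>0.$$

Thus $g'(0)>0$ for all large $A$, which proves the first assertion.

Finally, $H_{y_k}^{k+1}\to e^{-s(1-s)/(pq)}$ pointwise. Since $|G|\le1$ in (3), we get $\varepsilon(\mathcal C_{y_k}^{k+1})\to\varepsilon(\mathcal H_1)>0$. By (2), $\varepsilon(\mathcal C_A)\le e^{-\beta(A)}$, which is smaller than $\varepsilon(\mathcal H_1)$ for large $A$. ■
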